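# How Many Reward Readings Are $d$ Zero-Shot Features Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollivier observed that the zero-shot RL loss favors very narrow task representations. With one feature and a Gaussian reward prior, an agent that can reach every state does best by comparing the reward at two states and going to the better one. We ask whether this persists with many features, in particular under the Dirichlet prior, whose rewards are smooth.

We prove that it does. For every Dirichlet or white noise prior, on any finite state space and for any dataset, comparing the reward at $d+1$ fixed states is within a factor $1+O(1/\log d)$ of the best $d$ linear features. The rate $1/\log d$ is optimal, and local search finds suitable states. Moreover, $O(d/\varepsilon^2)$ states bring the regret within a factor $1+\varepsilon$ of that of the best $d$ features.

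Unlike the one-feature statement, these results depend on the form of the prior. For other Gaussian priors, $d$ features can be better than $d+1$ readings by a power of $d$.

## 1 Introduction

A zero-shot RL agent compresses a reward function $r$ into a vector $z\in\mathbb R^d$, then runs a pretrained policy $\pi_z$. In successor features [BBQ+18] and forward-backward representations [TO21], this compression is linear. Ollivier [Oll25a] showed that expected downstream performance can be optimized directly over the $d$ features, for several priors on $r$. One of them, the *Dirichlet prior*, correlates the rewards of states that are adjacent in the dataset.

The same work solves the case $d=1$ when the agent can jump to any state [Oll25a, §4.1]. The optimal agent ignores the reward everywhere except at two states, whatever the Gaussian prior. The case $d>1$ is not treated.

One might expect this overspecialization to disappear as $d$ grows. A single feature can only select between two destinations, namely its maximum and its minimum. But $d$ features can select among exponentially many destinations, and smooth rewards seem to call for features that average over whole regions. So we ask: *how much better are the best $d$ features than simply reading the reward at $d+1$ states?*

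Our answers are as follows.

- For all Dirichlet and white noise priors, they are better by a factor at most $1+C/\log d$, with $C$ universal. Some Dirichlet priors attain a factor $1+c/\log d$ (Theorem 2).
- The regret of $n\ge 8d$ readings is at most $e^{32\sqrt{d/n}}$ times that of the best $d$ features (Theorem 3).
- Any set of $d+1$ states that no single exchange improves is nearly optimal among *all* $d$-dimensional linear representations (Corollary 4).
- For general Gaussian priors, the factor can be of order at least $(d/\log d)^{1/4}$ (Proposition 6).
- Mixing several priors, including sufficiently sparse ones, leaves narrow representations nearly optimal (Corollary 7).

To our knowledge, the case $d=1$ is the closest earlier result. Under strong KL regularization of the policies, the optimal features are instead spectral [Oll25b]. For squared reconstruction error, point evaluations have been compared with general linear measurements [KU21, DKU23], and the selection of states has been studied for the same class of fields [MS12, MGS12]. Those results do not control the location of a maximum. Gaussian suprema can be approximated on small index sets if deterministic shifts are added [DNOS24], but an agent cannot collect these shifts. The origins of our tools are given with the proofs.

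## 2 Setup, Notation, and Probes

### 2.1 The Zero-Shot Objective in a Bandit

The state space $S$ is finite, with $\#S>d$. Logarithms are natural, and $C,c$ denote positive universal constants. Except in Corollary 5, we use the bandit environment of [Oll25a, §4.1], in which every state can be reached from every state in one step.

Given a prior $\beta$, a linear task representation $z=\Phi(r)\in\mathbb R^d$ and policies $\pi_z$, the zero-shot loss is
$$\ell_\beta(\Phi,\pi)=-\mathbb E_{r\sim\beta}\,\mathbb E_{s_0\sim\rho_0}V_r^{\pi_{\Phi(r)}}(s_0).$$
The best $\pi_z$ is optimal for the posterior mean $r_z=\mathbb E[r\mid z]$ [Oll25a, §3.1], so it jumps to a maximizer of $r_z$ and stays there. For a centered prior and discount factor $\gamma$, this gives
$$-\ell_\beta=\tfrac{\gamma}{1-\gamma}\,\mathbb E\max_x r_z(x).$$
We call $\mathbb E\max_x r_z(x)$ the *value* of $\Phi$.

Let $\beta(r)\propto\exp(-\|r\|_K^2/2)$, with $\|r\|_K^2=r^\top Kr$. Every linear representation is equivalent to $z=\varphi^\top Kr$ for some $K$-orthonormal features $\varphi$. Then $z$ is standard Gaussian and $r_z=\varphi z$ [Oll25a, §3.2]. The best value with $d$ features is therefore
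$$V_d:=\max_{\varphi^\top K\varphi=I_d}\ \mathbb E\max_{x\in S}\varphi(x)^\top g,\qquad g\sim N(0,I_d).$$

### 2.2 Priors of Dirichlet Type

We say that a Gaussian prior is *of Dirichlet type* if
$$\|f\|_K^2=\sum_{\{x,y\}}c_{xy}\,(f(x)-f(y))^2+\sum_x\kappa_xf(x)^2,\qquad c_{xy}\ge0,\quad\kappa_x>0.$$
This covers both dense priors of [Oll25a], for any data distribution $\rho$ that gives positive mass to every state:

- **White noise** has $c_{xy}=0$ and $\kappa_x=\rho(x)$.
- **The Dirichlet prior** has $\kappa_x=\alpha\rho(x)$, and $c_{xy}$ is the frequency in the dataset of transitions between $x$ and $y$, in either direction.

The dataset is arbitrary. In particular, it need not be stationary or reversible.

### 2.3 Probes

For a set $A=\{x_0,\dots,x_d\}$ of states, the *probe representation* is
$$\Phi_A(r):=\big(r(x_i)-r(x_0)\big)_{1\le i\le d}.$$
It is linear and $d$-dimensional, and it ignores the reward outside $A$. Define
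$$M(A):=\mathbb E\max_{x\in A}r(x),\qquad M_n:=\max_{1\le\#A\le n}M(A),\qquad M_\infty:=M(S).$$

**Proposition 1 (A probing agent only goes to probed states).** *For a prior of Dirichlet type, the posterior mean given $\Phi_A(r)$ attains its maximum on $A$, and the value of $\Phi_A$ is $M(A)$. In particular, $M_{d+1}\le V_d$.*

In this notation, the one-feature result of [Oll25a] is $V_1=M_2$. Upper bounds are proved in Appendix A, and examples are treated in Appendix B.

## 3 Probes Are Almost Optimal for the Zero-Shot Loss

### 3.1 Comparing Values

**Theorem 2 ($d$ features versus $d+1$ probes).**

1. *For every $d\ge2$ and every prior of Dirichlet type,*
$$M_{d+1}\le V_d\le\Big(1+\frac C{\log d}\Big)M_{d+1}.$$
2. *For every large enough $d$, there are a state space, a data distribution and an $\alpha>0$ whose Dirichlet prior satisfies*
$$V_d\ge\Big(1+\frac c{\log d}\Big)M_{\lfloor1.03\,d\rfloor}.$$

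*Hence the largest possible ratio $V_d/M_{d+1}$ is $1+\Theta(1/\log d)$.*

The constant $C$ does not depend on $\#S$, on the dataset, or on $\alpha$. So, in the worst case over these priors, the relative benefit of general features tends to zero as their number grows.

### 3.2 Comparing Regrets

Theorem 2 says little when $V_d$ is already very close to the full-information value $M_\infty$. The relevant quantity is then the regret $M_\infty-V_d$.

**Theorem 3 (Regret of probes).** *For every prior of Dirichlet type, every $d\ge1$ and every $n\ge8d$,*
$$M_\infty-M_n\le e^{32\sqrt{d/n}}\,(M_\infty-V_d).$$

Thus any polynomial regret rate achieved by linear features is also achieved by probes. Conversely, a regret lower bound for point evaluations extends to all linear representations.

Both upper bounds come from one argument. We start from the optimal features and delete destinations one at a time. When $n$ destinations remain, we blend in a fraction $2d/n$ of the full reward covariance and re-optimize the features. The optimality condition then shows that some destination is cheap to delete: its cost is at most $16\sqrt d\,n^{-3/2}$ times the gain from reading all $n$ remaining rewards. These factors are summable in $n$, which is why $\#S$ does not appear in the results.

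### 3.3 An Algorithm for Choosing the Probes

Let $n=d+1\ge3$. Call a set $A$ of $n$ states *stable* if no exchange of one of its states for another state multiplies $M(A)$ by more than $1+1/(n\log n)$.

**Corollary 4 (Local search is enough).** *For a prior of Dirichlet type, every stable set satisfies $V_d\le(1+C/\log d)\,M(A)$. Start from a set containing a pair $x,y$ that maximizes $\operatorname{Var}(r(x)-r(y))$, and perform exchanges that violate stability for as long as possible. Then a stable set is reached after $O(d\log^2d)$ exchanges.*

Each $M(A)$ is a $d$-dimensional Gaussian expectation, which can be estimated by sampling. No policy needs to be trained during the search.

### 3.4 Environments with Full Reachability

**Corollary 5 (Beyond bandits).** *Take a prior of Dirichlet type. Assume that for each state, some policy started from $\rho_0$ reaches it in expected time at most $H$ and then stays there, with $\gamma^H\ge1/2$. For $d\ge2$, some $d+1$ probes achieve at least a fraction*
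$$\frac{2\gamma^H-1}{1+C/\log d}$$
*of the best performance $-\ell_\beta$ attainable with $d$ linear features.*

## 4 Discussion

### 4.1 What Does the Prior Have to Do with It?

**Other Gaussian priors.** The identity $V_1=M_2$ holds for every Gaussian prior. Theorem 2 does not.

**Proposition 6 (A polynomial gap).** *For every $d\ge2$, there is a nondegenerate centered Gaussian prior for which $V_d$ is at least $c\,(d/\log d)^{1/4}$ times the value of any agent that observes the reward at $d+1$ fixed states. This holds even if that agent may go to unobserved states.*

Our proof uses the maximum principle, which is specific to Dirichlet norms: a state can only be the best one if its reward exceeds a weighted average over its neighbors.

**Smooth features can be optimal too.** Take a cycle of $n\geq 3$ states with $c_{xy}=1$ on its edges, in the limit $\kappa\to0$, and let $d=2$. By Cauchy's perimeter formula, the value of orthonormal features $\varphi$ is the perimeter of the convex hull of $\varphi(S)$, divided by $2\sqrt{2\pi}$. This perimeter is at most
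$$\sum_x|\varphi(x+1)-\varphi(x)|\le\sqrt{2n}.$$
The first two nonconstant Laplacian eigenfunctions attain equality. For $n=4$, they are strictly better than any three probes (Appendix B). So Theorem 2 does not force the optimal features to be narrow. It shows that the loss gives little incentive for anything else.

### 4.2 Does Mixing Priors Help?

Mixing priors is proposed in [Oll25a] as a remedy for overspecialization, with its effectiveness left open. When $z$ is computed exactly, the effect is small. For a mixture, we define the value as the expected reward at the chosen state.

**Corollary 7 (Mixtures).** *Fix $k\geq1$, and let $d+1\ge3k$. Consider a mixture of $k$ priors of Dirichlet type and of an integrable prior on rewards with at most $d/2$ nonzero values. There is a set $A$ of $d+1$ states such that representations arbitrarily close to $\Phi_A$ achieve a fraction $1-C_k/\log d$ of the optimal value with $d$ features, where $C_k$ depends only on $k$.*

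This covers the goal-reaching prior, and scattered priors with at most $d/2$ goals. The sparse tasks are decoded from a tiny perturbation of $z$, so the conclusion relies on $z$ being noiseless.

### 4.3 Future Directions

**Exact domination.** We do not know whether $V_d\le M_{Cd}$ holds for all priors of Dirichlet type. By Theorem 2, such a $C$ would have to exceed $1.03$.

**Constants.** We have not optimized them, and the bounds are numerically weak at the values of $d$ used in practice.

**Other settings.** Our results do not cover horizons shorter than the time needed to cross the environment, noisy estimates of $z$, or nonlinear representations.

## 5 Conclusions

When the agent can quickly reach and hold any state, and the prior is Dirichlet or white noise, $d$ optimal features are worth about as much as $d+1$ reward readings. In a bandit, their largest relative advantage is of order exactly $1/\log d$. Adding features or smoothing the prior with the Dirichlet norm therefore does not make the zero-shot loss reject narrow representations.

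## Appendix A: Proofs of the Upper Bounds

A *Laplacian* on $A$ is the symmetric matrix of a form $\sum_{\{x,y\}}a_{xy}(f(x)-f(y))^2$ with conductances $a_{xy}\ge0$. Every Laplacian $L$ satisfies $L\preceq2\operatorname{diag}(L)$.

Let $H_A\subset\mathbb R^A$ be the space of vectors with zero sum. Subtracting from a centered random vector the average of its coordinates does not change its expected maximum, so we work in $H_A$. Write
$$m(\Sigma):=\mathbb E\max_xZ_x,\qquad Z\sim N(0,\Sigma).$$
By Jensen's inequality, $m$ is nondecreasing for the positive semidefinite order.

### A.1 Restricting the Prior

For nonempty $A\subset S$, define a symmetric matrix $K_A$ by
$$f^\top K_Af:=\min\{\|h\|_K^2:\ h\in\mathbb R^S,\ h-f\text{ is constant on }A\}.$$
This is the classical reduction of an electrical network. It has three properties.

1. *$K_A$ is a Laplacian whose kernel consists of the constants.* To see this, join an extra vertex to each $x$ with conductance $\kappa_x$. Then $f^\top K_Af$ is the energy of this connected network, minimized over the values outside $A$. Minimizing over one vertex $v$ replaces each conductance $a_{xy}$ with $a_{xy}+a_{xv}a_{vy}/\sum_ua_{uv}$. This preserves nonnegativity and connectedness.
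2. *The projection of $r|_A$ onto $H_A$ has covariance $K_A^+$, the pseudo-inverse of $K_A$.* Indeed, the quadratic form of a Gaussian marginal is obtained by minimizing over the other variables.
3. *If $B\subset A$, then $(f|_B)^\top K_B\,f|_B\le f^\top K_Af$.* This follows from the definition.

**Proof of Proposition 1.** Gaussian conditioning gives $Kr_z=\mu$ for some $\mu$ supported on $A$ with zero sum. We have
$$K_S=K-\frac{K\mathbf 1\mathbf 1^\top K}{\mathbf 1^\top K\mathbf 1},$$
so $K_Sr_z=\mu$ as well. Thus $r_z$ is harmonic outside $A$ for a connected network, and its maximum is attained on $A$. On $A$, the function $r_z-r$ is a random constant with mean zero. Hence $\mathbb E\max r_z=M(A)$. ∎

### A.2 The Matrix of Ties

Let $Z\sim N(0,\Sigma)$ be nondegenerate in $H_A$. Say that $x$ *wins* if $Z_x=\max Z$. For $x\ne y$, set
$$s_{xy}^2:=\operatorname{Var}(Z_x-Z_y),\qquad w_{xy}:=\frac{\Pr(x\text{ wins}\mid Z_x=Z_y)}{\sqrt{2\pi}\,s_{xy}}>0.$$
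Let $L$ be the Laplacian with conductances $w_{xy}$. It is positive definite on $H_A$.

Let $p_x(h)$ be the probability that $x$ wins for $Z+h$. This is a smooth function of $h$, invariant under adding constants, and $\partial_yp_x(0)=-w_{xy}$ for $y\neq x$. So $\partial_yp_x(0)=L_{xy}$ for all $x,y$. In other words, $L$ is the Hessian of $h\mapsto\mathbb E\max(Z+h)$ at $0$.

The heat equation and Gaussian integration by parts now give the identities that underlie the Sudakov–Fernique inequality (see [Cha05]). For variations of $\Sigma$ within $H_A$,
$$\mathrm dm(\Sigma)=\tfrac12\operatorname{Tr}(L\,\mathrm d\Sigma),\qquad \mathbb E\big[\mathbf 1_{x\text{ wins}}Z_y\big]=(L\Sigma)_{xy}.\tag{1}$$
In particular,
$$m(\Sigma)=\operatorname{Tr}(L\Sigma)=\sum_{\{x,y\}}w_{xy}s_{xy}^2.\tag{2}$$
Deleting the coordinate $x$ lowers the expected maximum by
$$\delta_x:=\mathbb E\big(Z_x-\max_{y\ne x}Z_y\big)_+.$$

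### A.3 The Value of Probes Grows Slowly

**Lemma 8.** *If $n=\#A\ge3$, then*
$$\min_x\delta_x\le\frac{2\,m(\Sigma)}{n\log(n/2)}.$$

The first step below bounds a deletion cost by concavity under shifts. The same device appears, with Ehrhard's inequality, in the proof of the propeller conjecture [Ope26], [Hei26, Lemma 5.2].

**Proof.** Write $p_x=p_x(0)$. By Prékopa's theorem [Pré73], the function
$$u\mapsto\Pr(Z_x-Z_y\ge u\text{ for all }y\ne x)$$
is log-concave. At $0$ it has value $p_x$ and derivative $-L_{xx}$, so it is at most $p_xe^{-uL_{xx}/p_x}$. Integrating over $u\ge0$ gives $\delta_x\le p_x^2/L_{xx}$.

Let $T$ be the standard Gaussian tail function, and let $\lambda=-T'/T$. Recall that $\lambda$ is increasing and that $v\le\lambda(v)\le v_++1$. Define $v_x$ by $T(v_x)=p_x$.

In coordinates where $Z$ is standard Gaussian, the event that $x$ wins is a polyhedral cone. Its facet $Z_x=Z_y$ has Gaussian surface measure $w_{xy}s_{xy}$. The Gaussian isoperimetric inequality [Bor75] says that the total surface measure is at least that of a half-space of probability $p_x$, which is $p_x\lambda(v_x)$. By Cauchy–Schwarz,
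$$p_x^2\lambda(v_x)^2\le\Big(\sum_yw_{xy}s_{xy}\Big)^2\le L_{xx}\sum_yw_{xy}s_{xy}^2.$$
Therefore $\delta_x\lambda(v_x)^2\le\sum_yw_{xy}s_{xy}^2$. Summing and using (2) gives
$$\sum_x\delta_x\lambda(v_x)^2\le2m(\Sigma).$$

Finally, $\lambda(v_x)^2\ge\log\frac1{2p_x}$. This is trivial if $v_x<0$, and otherwise $\log\frac1{2p_x}=\int_0^{v_x}\lambda\le\lambda(v_x)^2$. Since $\sum_xp_x=1$, Jensen's inequality gives $\sum_x\lambda(v_x)^2\ge n\log(n/2)$. ∎

For $j\ge4$, set $\eta_j:=2/(j\log(j/2))$, which is at most $3/4$. Lemma 8 gives $M_{j-1}\ge(1-\eta_j)M_j\ge e^{-2\eta_j}M_j$. Comparing $\sum\eta_j$ with an integral yields
$$M_n\le\Big(\frac{\log(n/2)}{\log(k/2)}\Big)^4M_k\qquad(n\ge k\ge3).\tag{3}$$

### A.4 Deleting a Destination from Optimal Features

Call $\varphi\in\mathbb R^{A\times d}$ *admissible* if $\varphi^\top K_A\varphi\preceq I_d$. We may take its columns in $H_A$, and then $\varphi\varphi^\top\preceq K_A^+$. For $0\le t\le1$, define
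$$G(A,t):=\max_{\varphi\text{ admissible}}m\big(tK_A^++(1-t)\varphi\varphi^\top\big).$$
The quantity being maximized is the expected maximum on $A$ of $\sqrt t\,r+\sqrt{1-t}\,\varphi g$, with $g$ independent of $r$. The function $G(A,t)$ is nondecreasing in $t$, with $G(A,1)=M(A)$. Also $G(S,0)\ge V_d$, because $K_S\preceq K$.

**Lemma 9 (A cheap deletion).** *Let $\#A=n\ge8d$, $t=2d/n$ and $\varepsilon_n=16\sqrt d\,n^{-3/2}$. Then some $x\in A$ satisfies*
$$G(A,t)-G(A\setminus\{x\},t)\le\varepsilon_n\big(M(A)-G(A,t)\big).$$

**Proof.** In this proof, write $K$ for $K_A$. Take a maximizer $\varphi$. We can assume $\varphi^\top K\varphi=I_d$. Indeed, replacing $K^{1/2}\varphi$ with an orthonormal basis of a $d$-dimensional subspace of $H_A$ containing its range can only increase $\varphi\varphi^\top$.

Let $\Sigma=tK^++(1-t)\varphi\varphi^\top$, which is nondegenerate on $H_A$. Take $Z$, $L$ and $\delta_x$ as in A.2, and put $\delta=\min_x\delta_x$. Restrictions of admissible features are admissible, so $G(A\setminus\{x\},t)\ge G(A,t)-\delta_x$. It remains to bound $\delta$.

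*Step 1: the optimality condition.* By (1), the gradient of the objective in $\varphi$ is $(1-t)L\varphi$. Lagrange multipliers for the constraint $\varphi^\top K\varphi=I_d$ give
$$L\varphi=K\varphi\Lambda,\qquad\Lambda=\varphi^\top L\varphi\succ0.$$
Consequently,
$$Q:=L\varphi\varphi^\top K=L\varphi\,(\varphi^\top L\varphi)^{-1}\varphi^\top L.$$
The right-hand side is $L^{1/2}\Pi L^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $L^{1/2}\varphi$. So $Q$ has rank $d$, and $0\preceq Q\preceq L\preceq2D$ with $D=\operatorname{diag}(L)$.

The matrix $D^{-1/2}QD^{-1/2}$ thus has rank $d$ and eigenvalues in $[0,2]$. Its diagonal entries $q_x:=Q_{xx}/L_{xx}$ satisfy
$$0\le q_x\le1,\qquad\frac1n\sum_xq_x\le\frac{2d}n=t.\tag{4}$$

*Step 2: the cost of a deletion.* Since $K$ is a Laplacian, $(KZ)_x/K_{xx}$ equals $Z_x$ minus a convex combination of the other coordinates. It is therefore at least $Z_x-\max_{y\ne x}Z_y$. Put $\theta_x:=L_{xx}/K_{xx}$. Using (1) and $LK^+K=L$,
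$$\delta\le\delta_x\le\frac{\mathbb E[\mathbf 1_{x\text{ wins}}(KZ)_x]}{K_{xx}}=\frac{(L\Sigma K)_{xx}}{K_{xx}}=\frac{tL_{xx}+(1-t)Q_{xx}}{K_{xx}}\le\theta_x(t+q_x).\tag{5}$$

*Step 3: the gain from reading all of $A$.* Let $X=\varphi g$, and let $Y\sim N(0,K^+-\varphi\varphi^\top)$ be independent of $X$. The function $F(s):=\mathbb E\max(X+sY)$ is convex, with $F(\sqrt t)=G(A,t)$ and $F(1)=M(A)$. By (1), and since $QK^+=L\varphi\varphi^\top$,
$$F'(\sqrt t)=\sqrt t\,\operatorname{Tr}\big(L(K^+-\varphi\varphi^\top)\big)=\sqrt t\,\operatorname{Tr}\big((L-Q)K^+\big).$$
For $v\in H_A$, the bound $K\preceq2\operatorname{diag}(K)$ gives
$$v^\top K^+v=\max_{f\in\mathbb R^A}\,(2v^\top f-f^\top Kf)\ge\frac12\sum_x\frac{v_x^2}{K_{xx}}.$$
The matrix $L-Q$ is positive semidefinite with range in $H_A$, so it is a sum of matrices $vv^\top$ with $v\in H_A$. Hence
$$\operatorname{Tr}\big((L-Q)K^+\big)\ge\frac12\sum_x\theta_x(1-q_x)\ge\frac\delta2\sum_x\frac{1-q_x}{t+q_x}\ge\frac{\delta\, n(1-t)}{4t}.$$
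The second inequality is (5). The third follows from (4), because $q\mapsto(1-q)/(t+q)$ is convex and decreasing.

Since $F$ is convex and $t\le1/4$,
$$M(A)-G(A,t)\ge(1-\sqrt t)\,F'(\sqrt t)\ge\frac{3\,\delta\, n}{32\sqrt t}.$$
The lemma follows from $\frac{32}3\sqrt2<16$. ∎

### A.5 Proofs of the Main Statements

For $n\ge8d$, set
$$G_n:=\max_{1\le\#A\le n}G(A,2d/n).$$
Then $G_n\le M_n$, and $G_n\ge V_d$ as soon as $n\ge\#S$. For $n>8d$, we have
$$G_n-G_{n-1}\le\varepsilon_n(M_n-G_n).\tag{6}$$
Indeed, if a maximizing set for $G_n$ has fewer than $n$ elements, then $G_n\le G_{n-1}$ by monotonicity in $t$. Otherwise, (6) follows from Lemma 9 and the same monotonicity.

**Proof of Theorem 3.** By (6), $M_\infty-G_{j-1}\le(1+\varepsilon_j)(M_\infty-G_j)$ for $j>8d$. Iterate from $j=n+1$ to some $j\ge\#S$. Then use $G_n\le M_n$ and $\sum_{j>n}\varepsilon_j\le32\sqrt{d/n}$. ∎

**Proof of Theorem 2, part 1.** Let $u_n=(G_n-M_{8d})_+$, so that $u_{8d}=0$. For $n>8d$,
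$$u_n\le u_{n-1}+\varepsilon_n(M_n-M_{8d}).$$
This is trivial if $G_n\le M_{8d}$, and it follows from (6) otherwise. Summing gives
$$V_d\le M_{8d}+16\sqrt d\sum_{n>8d}n^{-3/2}(M_n-M_{8d}).\tag{7}$$
Apply (3) with $k=d+1$, noting that $\log(k/2)\ge\frac12\log d$. For $n\ge d+1$, this gives
$$M_n-M_{d+1}\le\frac{C\,(1+\log(n/d))^4}{\log d}\,M_{d+1}.$$
Insert this bound into (7), using $M_{8d}\ge M_{d+1}$ inside the sum. The result follows because $\sqrt d\sum_{n>8d}n^{-3/2}(1+\log(n/d))^4$ is bounded uniformly in $d$. ∎

**Proof of Corollary 4.** Let $A$ be stable and $x\notin A$. By Lemma 8, some $n$-element subset $A'$ of $A\cup\{x\}$ satisfies $M(A')\ge(1-\eta_{n+1})M(A\cup\{x\})$. The set $A'$ differs from $A$ by at most one exchange. So stability gives
$$M(A\cup\{x\})-M(A)\le\frac{C\,M(A)}{n\log n}.$$
For any set $B$,
$$\max_Br\le\max_Ar+\sum_{x\in B}\big(r(x)-\max_Ar\big)_+.$$
Taking expectations gives $M_n\le(1+C/\log n)M(A)$, and Theorem 2 gives the first claim.

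The last display, with $A$ a single state, also gives $M_n\le nM_2$. The initial set has value at least $M_2$, and each exchange multiplies the value by more than $1+1/(n\log n)$. So there are $O(n\log^2n)$ exchanges. ∎

**Proof of Corollary 5.** Occupation measures are probability distributions. So $-(1-\gamma)\ell_\beta\le V_d$ for any $d$ features, in any environment.

Now use $\Phi_A$ with $M(A)=M_{d+1}$, and go to a maximizer of $r_z$. The hitting time $\tau$ satisfies $\mathbb E\gamma^\tau\ge\gamma^H$ by Jensen's inequality. Given $z$, the expected return multiplied by $1-\gamma$ is thus at least
$$\gamma^H\max r_z+(1-\gamma^H)\min r_z.$$
By Proposition 1 and symmetry, this has expectation $(2\gamma^H-1)M_{d+1}$. Apply Theorem 2. ∎

**Proof of Corollary 7.** Take $A$ containing an optimal set of $\lfloor(d+1)/k\rfloor$ probes for each Gaussian component. By (3) and Theorem 2, going to the best state of $A$ earns a fraction $1-C_k/\log d$ of that component's $V_d$.

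Perturb the matrix of $\Phi_A$ so that any $d$ of its columns are linearly independent, which holds for almost every perturbation. The resulting map is injective on rewards with at most $d/2$ nonzero values. It sends them into a finite union of proper subspaces, which has probability zero under each Gaussian component.

If $z$ lies in this union, decode the sparse reward and go to its maximum. This is optimal for the sparse component, and its value is nonnegative. Otherwise, go to the state $x_i$ with the largest $z_i$, where $z_0:=0$. As the perturbation tends to zero, the value on each Gaussian component tends to $M(A)$ by dominated convergence.

The optimal value for the mixture is at most the average of the optimal values for its components. Enlarging $C_k$ concludes the proof. ∎

## Appendix B: Priors for Which Features Beat Probes

### B.1 The Rate $1/\log d$ Is Attained

The construction attaches many small copies of a 4-cycle to a common hub.

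**The 4-cycle.** Let $\zeta$ be the Gaussian field on $\mathbb Z/4\mathbb Z$ with $\zeta(0)=0$ and density proportional to $\exp(-\frac12\sum_i(\zeta(i+1)-\zeta(i))^2)$. The difference between two vertices has variance $3/4$ if they are adjacent, and $1$ if they are opposite.

Let $a_k/\sqrt{2\pi}$ be the largest expected maximum of $\zeta$ on $k$ vertices. Then
$$a_1=0,\qquad a_2=1,\qquad a_3=\frac{1+\sqrt3}2,\qquad a_4=\frac12+\frac2{\sqrt3}.$$
The first three values follow from the perimeter formula of Section 4.1. The last follows from Kac's identity [Kac54]: partial sums $U_j$ of exchangeable integrable increments satisfy $\mathbb E\max_{0\le j\le n}U_j=\sum_{j=1}^n\mathbb E(U_j)_+/j$. One checks that
$$a_k\le a_3+\frac{k-3}3\quad(1\le k\le4),\qquad a_3+\frac{0.1}3<1.4.\tag{8}$$

The two features $\varphi(i)=\frac12(\cos\frac{\pi i}2,\sin\frac{\pi i}2)$ are orthonormal for the energy of the cycle. Given the two corresponding measurements, let $W^\star$ be the maximum of the posterior mean of $\zeta$. It has the law of $\max_i(\varphi(i)-\varphi(0))^\top g$. The points $\varphi(i)$ form a square of perimeter $2\sqrt2$, so
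$$\sqrt{2\pi}\,\mathbb EW^\star=\sqrt2>1.4.\tag{9}$$

We also need a form of the classical Gumbel limit. The functions $T$ and $\lambda$ are as in A.3.

**Lemma 10.** *Define $b$ by $NT(b)=1$, so that $b^2\sim2\log N$. Let $N/2\le\#J\le N$. For $j\in J$, let $\xi_j$ be standard Gaussian and let $W_j$ have a law from a fixed finite family of subgaussian laws, all these variables being independent. Set*
$$Y=\max\Big(0,\ \max_{j\in J}\big(\xi_j+W_j/b\big)\Big),\qquad\Theta=\frac1N\sum_{j\in J}\mathbb Ee^{W_j}.$$
*Then, uniformly in these choices as $N\to\infty$,*
$$\mathbb EY=b+\frac{\gamma_{\mathrm E}+\log\Theta+o(1)}b,$$
*where $\gamma_{\mathrm E}$ is Euler's constant.*

**Proof.** The number $\Theta$ stays in a compact subset of $(0,\infty)$. By passing to subsequences, we may assume that it converges. Write $u=b+y/b$. Then
$$b(\mathbb EY-b)=\int_0^\infty\Pr(Y>u)\,\mathrm dy-\int_{-b^2}^0\Pr(Y\le u)\,\mathrm dy.$$
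Moreover,
$$\Pr(\xi_j+W_j/b>u)=T(u)\,\mathbb E\exp\int_{u-W_j/b}^u\lambda.$$

For $|y|\le b$, the inner integral tends to $W_j$ uniformly in $u$, and it is at most $2|W_j|$. Hence, on this range,
$$\Pr(Y\le u)=\exp\big(-(\Theta+o(1))NT(u)\big).$$
Now $NT(u)=\exp(-\int_b^u\lambda)$ tends to $e^{-y}$ for fixed $y$. It is at most $e^{-y}$ for $y\ge0$, and at least $e^{|y|/2}$ for $-b\le y\le0$. By dominated convergence, the contribution of $|y|\le b$ tends to the mean of the law with distribution function $\exp(-\Theta e^{-y})$. This mean is $\gamma_{\mathrm E}+\log\Theta$.

The range $y<-b$ contributes at most $b^2\Pr(Y\le b-1)=o(1)$. For $y>b$, a union bound and subgaussianity give
$$\Pr(Y>u)\le e^{-y-y^2/(2b^2)}\max_j\mathbb Ee^{(2+y/b^2)|W_j|}=O(e^{-y}),$$
so this range also contributes $o(1)$. ∎

**Proof of Theorem 2, part 2.** Let $N=\lfloor d/3\rfloor$, take $b$ as in Lemma 10, and fix a small $\epsilon>0$. The network consists of a hub $o$ and $N$ disjoint 4-cycles with vertices $(j,i)$. Each cycle edge has conductance $b^2/\epsilon^2$. Each vertex $(j,0)$ is joined to $o$ with conductance $1$.

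First take $\kappa=0$, which defines $r$ up to an additive constant. Then
$$r(j,i)-r(o)=\xi_j+\epsilon\,\zeta_j(i)/b,$$
with independent standard Gaussians $\xi_j$ and independent copies $\zeta_j$ of $\zeta$.

*Features.* For each $j$, measure $\xi_j$ and the two Fourier coefficients of $\zeta_j$ considered above. These are $3N\le d$ linear functions of the increments of $r$. Their value is given by Lemma 10, with each $W_j$ distributed as $\epsilon W^\star$. By (9),
$$\Theta_{\rm features}\ge1+\frac{\sqrt2\,\epsilon}{\sqrt{2\pi}}.$$

*Probes.* Let $\#A\le1.03\,d$. For large $d$, we can enlarge $A$ so that it consists of $o$ and $\lfloor3.1N\rfloor$ other vertices. It then meets at least $N/2$ cycles. So $M(A)$ is given by Lemma 10, with $W_j$ equal to $\epsilon$ times the maximum of $\zeta_j$ on the probed vertices.

By (8), a cycle containing $k$ probes contributes to $N\Theta$ at most
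$$1+\frac\epsilon{\sqrt{2\pi}}\Big(a_3+\frac{k-3}3\Big)+C\epsilon^2.$$
This also holds for $k=0$, where the contribution is zero. The average of $k$ over the cycles is at most $3.1$, so
$$\Theta_{\rm probes}\le1+\frac{1.4\,\epsilon}{\sqrt{2\pi}}+C\epsilon^2.$$

For a small enough universal $\epsilon$, we get $\log\Theta_{\rm features}-\log\Theta_{\rm probes}\ge c$, uniformly in $A$. Both values are asymptotic to $b$, and they differ by at least $(c-o(1))/b$. Since $b^2\sim2\log d$, their ratio is at least $1+c'/\log d$ for a universal $c'>0$.

Finally, let the dataset contain each oriented edge with frequency proportional to its conductance. As $\alpha\to0$, the density of the increments of $r$ under the Dirichlet prior converges to the density used above, up to a global scale. Every $M(A)$ converges, and so does the value of the strategy just described, since both depend only on increments. So the inequality holds for some $\alpha>0$, with $c'/2$ in place of $c'$. ∎

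### B.2 A Gaussian Prior with a Polynomial Gap

**Proof of Proposition 6.** Let $S=\{-1,1\}^d$ and $\sigma=(d/\log d)^{1/4}$. Set
$$r(x)=\frac{x^\top g}{\sqrt d}+\sigma\xi_x,$$
where $g\in\mathbb R^d$ and $\xi\in\mathbb R^S$ are independent standard Gaussians.

Consider the $d$ measurements $z_i=\sqrt d\,2^{-d}\sum_xx_ir(x)$, each of variance at least $1$. The linear functions on $S$ form an eigenspace of the covariance, so $r_z(x)=x^\top z/\sqrt d$. Hence $V_d\ge\sqrt{2d/\pi}$.

Now observe $r$ on a set $A$ of $d+1$ states. Let $U$ be the matrix with rows $x^\top/\sqrt d$ for $x\in A$, and let $\hat g$ be the posterior mean of $g$. Then
$$\mathbb E|\hat g|^2=\operatorname{Tr}\big(U^\top(UU^\top+\sigma^2I)^{-1}U\big)\le\frac{d+1}{\sigma^2}.$$
The posterior mean of $\xi_x$ vanishes outside $A$. By Jensen's inequality, the value of the agent is therefore at most
$$\mathbb E|\hat g|+\sigma\,\mathbb E\max\big(0,\max_A\xi\big)\le\frac{\sqrt{d+1}}\sigma+\sigma\sqrt{2\log(d+2)}\le C(d\log d)^{1/4}.$$
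Dividing the two bounds proves the claim. ∎
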